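# A SHORT PROOF OF STABILITY FOR KOSMOL'S PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

Kosmol's projection method for linear programs rests on a stability theorem. If the feasible set is nonempty and bounded, and nonexpansive maps of Euclidean $\mathbb R^n$ converge pointwise to the operator of successive projections, then their fixed point sets are eventually nonempty and uniformly bounded, and accumulate only at feasible points. We give a short proof that uses only Banach's contraction principle and the Bolzano–Weierstrass theorem. It applies to every nonexpansive limit whose fixed point set is nonempty and bounded. The same argument justifies the smoothed method when the optimal set is nonempty and bounded and the smoothing is nonexpansive, with error negligible against the regularization parameter. Kosmol's contraction estimate is no longer needed, and it receives a short proof of its own.

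## §1. INTRODUCTION

In [1] Kosmol approximates the solutions of a linear program by fixed points of perturbed products of projections. His main theorem [1, Theorem 2.8] says that these fixed points exist, stay bounded and accumulate at fixed points of the unperturbed product. He derives it from a contraction estimate far from the feasible set [1, Theorem 2.7], which takes most of the work.

The proof below needs no such estimate. It checks a single inequality on a single sphere, and nonexpansivity carries that inequality outward along rays. This gives existence and boundedness of the fixed points together. Lemma 2.2 and Theorem 2.3 contain the argument. Earlier proofs and the sources of the ingredients are discussed at the end of §2.

Throughout, $\mathbb R^n$ has the Euclidean norm, and $K(z,R)$ is the open ball with center $z$ and radius $R>0$. A map is *nonexpansive* if it is 1-Lipschitz. Inequalities and maxima of vectors are taken coordinatewise. Given a matrix $A$ with nonzero rows $a_1,\dots,a_m\in\mathbb R^n$ and vectors $b\in\mathbb R^m$, $c\in\mathbb R^n$, the problem is

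$$\min\{\langle c,x\rangle \mid x\in S\},\qquad S:=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}.$$

Its set of optimal solutions is denoted by $M$.

## §2. STABILITY OF THE PROJECTION METHOD

**Method 2.1** (Kosmol). Let $P_i$ be the orthogonal projection onto the hyperplane $\{x\mid\langle a_i,x\rangle=b_i\}$, and put

$$P:=P_m\circ\dots\circ P_1,\qquad P_K(x):=\max(x,0),\qquad Q:=P_K\circ P.$$

All these maps are nonexpansive. Choose positive numbers $\alpha_k\to0$ and functions $\varphi_k:\mathbb R\to\mathbb R$ approximating $s\mapsto s_+=\max(s,0)$. With $\Phi_k(x):=(\varphi_k(x_1),\dots,\varphi_k(x_n))$, solve

$$x=\Phi_k(Px)-\alpha_kc .$$

We shall use two elementary facts. First, if nonexpansive maps $B_k$ converge pointwise to $T$, then $\|B_ky_k-Ty\|\le\|y_k-y\|+\|B_ky-Ty\|$. Hence, along any subsequence,

$$y_k\to y\quad\Longrightarrow\quad B_ky_k\to Ty. \tag{1}$$

Second, if $T$ is nonexpansive and $Tz=z$, then expanding the square in $\|(y-z)-(y-Ty)\|^2\le\|y-z\|^2$ gives

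$$\|y-Ty\|^2\le2\langle y-Ty,\,y-z\rangle\qquad\text{for all } y. \tag{2}$$

One sphere suffices to locate all fixed points of a nonexpansive map:

**Lemma 2.2.** *Let $B:\mathbb R^n\to\mathbb R^n$ be nonexpansive, and suppose that*

$$\langle y-By,\,y-z\rangle>0\qquad\text{whenever }\|y-z\|=R. \tag{3}$$

*Then $\emptyset\ne\operatorname{Fix}(B)\subset K(z,R)$.*

**Proof.** After a translation we may take $z=0$. Then (3) says that $\langle B(Ru),u\rangle<R$ for every unit vector $u$. For $t\ge R$, nonexpansivity gives

$$\langle B(tu),u\rangle\le\langle B(Ru),u\rangle+(t-R)<t .$$

So every solution of $x=\lambda Bx$ with $0<\lambda\le1$ lies in $K(0,R)$, since a solution $x=tu$ with $t\ge R$ would have $\langle B(tu),u\rangle=t/\lambda\ge t$. The case $\lambda=1$ is the asserted inclusion. For $\lambda<1$ a solution $x_\lambda$ exists by Banach's contraction principle. As $\lambda\uparrow1$ the bounded family $(x_\lambda)$ has an accumulation point, and this point is fixed by $B$. ∎

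The main theorem follows at once:

**Theorem 2.3.** *Let nonexpansive maps $B_k:\mathbb R^n\to\mathbb R^n$ converge pointwise to a map $T$ whose fixed point set is nonempty and bounded. Then there is $N$ such that $\operatorname{Fix}(B_k)\ne\emptyset$ for all $k\ge N$ and $\bigcup_{k\ge N}\operatorname{Fix}(B_k)$ is bounded. Every accumulation point of a sequence $x_k\in\operatorname{Fix}(B_k)$ belongs to $\operatorname{Fix}(T)$.*

**Proof.** The limit $T$ is nonexpansive. Choose $z\in\operatorname{Fix}(T)$ and $R$ with $\operatorname{Fix}(T)\subset K(z,R)$. By Lemma 2.2, the first assertion follows if $B_k$ satisfies (3) for all large $k$. Suppose it does not. Then along a subsequence there are points $y_k\to y$ with

$$\|y_k-z\|=R,\qquad\langle y_k-B_ky_k,\,y_k-z\rangle\le0 .$$

By (1) we get $\langle y-Ty,y-z\rangle\le0$, so $y=Ty$ by (2). This is impossible, because $\|y-z\|=R$. The last assertion is (1) applied to $x_k=B_kx_k$. ∎

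**Remark.** The case $T=Q$ is [1, Theorem 2.8]. That statement lists no hypothesis on the limit, but its proof uses that $S$ is nonempty and bounded. The constant sequence $B_k=T$ shows that our hypothesis is necessary for the conclusion.

The next lemma shows that Kosmol's hypothesis implies ours, and so completes the proof of his theorem:

**Lemma 2.4.** *Let $z\in S$. Then $\|Qx-z\|<\|x-z\|$ for every $x\notin S$, and $\operatorname{Fix}(Q)=S$.*

**Proof.** Let $L_i$ be the orthogonal projection onto $a_i^\perp$, and let $L:=L_m\cdots L_1$. Since $z$ lies on every hyperplane, $P(z+u)=z+Lu$. Therefore

$$Q(z+u)-z=\max(Lu,-z). \tag{4}$$

Each $L_i$ either leaves a vector unchanged or strictly shortens it. The same is true of $v\mapsto\max(v,-z)$, because $z\ge0$. So if $\|Q(z+u)-z\|\ge\|u\|$, all $m+1$ maps leave $u$ unchanged. This means $Au=0$ and $u\ge-z$, that is, $z+u\in S$. The inequality follows, and it excludes fixed points outside $S$. Points of $S$ are fixed by every factor of $Q$. ∎

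We have not used the contraction estimate [1, Theorem 2.7]. It too can be read off from (4), with an explicit radius:

**Theorem 2.5.** *Let $z\in S$ and $S\subset K(z,r)$. Then there is $\gamma\in(0,1)$ such that*

$$\|Qx-z\|\le\gamma\|x-z\|\qquad\text{whenever }\|x-z\|\ge r .$$

**Proof.** By Lemma 2.4 and compactness, such a $\gamma$ exists for the points of the sphere $\|x-z\|=r$. For $t\ge1$, $s\in\mathbb R$ and $\zeta\ge0$ we have

$$|\max(ts,-\zeta)|\le t\,|\max(s,-\zeta)|.$$

Indeed, this is an equality for $s\ge0$, and for $s<0$ it reads $\min(t|s|,\zeta)\le t\min(|s|,\zeta)$. Applying it to each coordinate in (4), we obtain for $\|u\|=r$

$$\|Q(z+tu)-z\|\le t\,\|Q(z+u)-z\|\le\gamma\|tu\| .\qquad∎$$

**Remark.** In [1] the estimate is printed for $P$ but applied to $Q$. For $P$ it fails whenever $\ker A\ne\{0\}$, since $P$ fixes $z+\ker A$.

We turn to optimality. The proof of Theorem 2.3 needs only one additional step, and $S$ may now be unbounded:

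**Theorem 2.6.** *Suppose that $M$ is nonempty and bounded, as it is when $S$ is nonempty and bounded. In Method 2.1 let each $\varphi_k$ be 1-Lipschitz, and let $(\varphi_k(s)-s_+)/\alpha_k\to0$ uniformly on compact subsets of $\mathbb R$. Then for all large $k$ the maps*

$$B_kx:=\Phi_k(Px)-\alpha_kc$$

*have nonempty, uniformly bounded fixed point sets. Every accumulation point of a sequence $x_k\in\operatorname{Fix}(B_k)$ belongs to $M$.*

**Proof.** The maps $B_k$ are nonexpansive and converge pointwise to $Q$. Fix $z\in M$. We claim that, along any subsequence,

$$y_k\to y\ \text{ and }\ \langle y_k-B_ky_k,\,y_k-z\rangle\le0\quad\Longrightarrow\quad y\in M. \tag{5}$$

As before, (1) and (2) give $y\in\operatorname{Fix}(Q)=S$. By (2) we also have $\langle y_k-Qy_k,y_k-z\rangle\ge0$. Subtracting this from the inequality in (5) and dividing by $\alpha_k$ yields

$$\Big\langle c+\frac{P_K(Py_k)-\Phi_k(Py_k)}{\alpha_k},\ y_k-z\Big\rangle\le0 .$$

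The fraction tends to zero, because $(Py_k)$ is bounded. Hence $\langle c,y\rangle\le\langle c,z\rangle$, which proves (5).

Choose $R$ with $M\subset K(z,R)$. If (3) failed for infinitely many $B_k$, compactness and (5) would give a point of $M$ at distance $R$ from $z$. So Lemma 2.2 applies for all large $k$. The last assertion is (5) with $y_k=x_k$. ∎

**Remark.** The regularizing term is printed as $+\alpha c$ in [1]. For nonempty bounded $S$, Theorem 2.6 applied to $-c$ shows that this sign leads to maximizers. We have therefore reversed it.

**Example 2.7.** Besides the unsmoothed choice $\varphi_k(s)=s_+$, the theorem covers both smoothings of [1, Examples 2.3 and 2.5]. Let $0<\beta_k<1$ and $\beta_k/\alpha_k\to0$.

(a) Put $\varphi_k(s)=(s+\beta_k)^2/(4\beta_k)$ for $|s|\le\beta_k$, and $\varphi_k(s)=s_+$ otherwise. Then $0\le\varphi_k'\le1$ and $|\varphi_k(s)-s_+|\le\beta_k/4$.

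(b) Put $\varphi_k(s)=(1-\beta_k)\int_0^s\min(t_+/\beta_k,1)\,dt$. Then $0\le\varphi_k'\le1-\beta_k$ and $|\varphi_k(s)-s_+|\le\beta_k(1+|s|)$.

In case (b), $B_k$ is a $C^1$ contraction with constant $1-\beta_k$, so it has exactly one fixed point $x_k$. The map $F=I-B_k$ satisfies $\|F'(x)^{-1}\|\le1/\beta_k$ everywhere. For fixed $k$, the Newton step $x\mapsto x^+$ therefore obeys

$$\|x^+-x_k\|\le\beta_k^{-1}\,\|F'(x)(x-x_k)-F(x)+F(x_k)\|=o(\|x-x_k\|)\qquad(x\to x_k).$$

Thus, for smoothing (b) and a nonempty bounded optimal set, we recover the three conclusions drawn in [1]:

1. Each equation $x=B_kx$ has exactly one solution, and these solutions form a bounded sequence.
2. Newton's method for each equation converges locally superlinearly.
3. All accumulation points of the solutions are optimal for the linear program.

We close with the relation to earlier work. What is offered in Theorem 2.3 is the proof; the statement is known, and we are aware of three earlier routes to it.

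- For $T=Q$, Kosmol [1] first proves the contraction estimate, by finding a distant constraint and then a long step among the successive projections. He continues either with uniform convergence and an invariant ball, or with Brouwer's theorem [1, Theorem 2.9 and Lemma 2.10].
- Lemmens, Lins and Nussbaum [2, Corollary 3.5 and its proof] obtain the existence and boundedness assertions for every norm on $\mathbb R^n$. They use the topological degree and the connectedness of fixed point sets [3]. Our proof is confined to the Euclidean norm, which is the setting of [1].
- One can apply to $(I-B_k)^{-1}$ the uniform local boundedness theorem for convergent maximal monotone mappings [4, Chapter 12]; see also [5]. This draws on the theory of maximal monotonicity and graphical convergence.

The proof above dispenses with the contraction estimate, Brouwer's theorem, degree, connectedness and maximal monotonicity. Stability principles are developed further in the monograph [6], whose text was not available for comparison.

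The individual ingredients are classical. Condition (3) appears in [1, Theorem 2.9] and is a boundary condition of Leray–Schauder type; for nonexpansive maps see [7]. The ray inequality in Lemma 2.2 expresses the monotonicity of $I-B$, and the approximation by fixed points of $\lambda B$ is the device studied by Browder [8]. Lemma 2.4 is a standard property of products of projections [9]. The scaling in Theorem 2.5 is a subhomogeneity argument of the kind used for recession maps; compare [10, §4]. The division by $\alpha_k$ in Theorem 2.6 is Kosmol's two-stage argument [1, Theorem 2.2]. None of these references is used as a step in the proofs.
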